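# The Optimal Trade-off between Feasibility Steps and Centering in Primal Barrier Phase I Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal barrier Phase I algorithm alternates *feasibility steps*, which are damped Newton steps that shrink the residual of the linear equations, with calls to a *centering* routine. Matsukawa and Yoshise proposed such an algorithm for the doubly nonnegative (DNN) cone and other nonsymmetric cones. We determine how far one operation can replace the other. Let $\epsilon\le 1/e$ be the required reduction of the residual and $L=\log(1/\epsilon)$. Consider bounded feasible instances over the $n\times n$ DNN cone, $n\ge4$, with its logarithmic barrier, whose starting point minimizes the barrier among all intermediate problems. With $M$ centering calls and the best possible step sizes, the worst-case number of feasibility steps is
$$\Theta\left(\frac{n^2L^2}{M+L}+nL\right).$$
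The lower bound comes from an explicit instance and allows exact centering. The upper bound holds for every self-concordant barrier, with its complexity value in place of $n^2$. We also characterize, within a monotone class, the step size rules for which the algorithm terminates on all bounded feasible instances. The original rule is not among them: for large $n$ it converges to an infeasible boundary point on a strictly feasible instance, even when started at the analytic center.

## 1 Introduction

We consider the problem of finding a point of
$$\{x\in K\mid Ax=b\},\tag{1}$$
where $K$ is a closed convex cone with nonempty interior and $A$ is a surjective linear operator. A self-concordant barrier $f$ with complexity value $\vartheta$ is given on $\operatorname{int}K$. The main example is the DNN cone $\mathcal D^n$ of positive semidefinite $n\times n$ matrices with nonnegative entries, with
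$$f(X)=-\log\det X-\sum_{i,j=1}^n\log x_{ij},\qquad \vartheta=n^2+n.\tag{2}$$

Matsukawa and Yoshise [6] gave a Phase I algorithm for (1) that uses only $f$. Starting from $x^0\in\operatorname{int}K$, it passes through the slices
$$S_\gamma=\{x\in\operatorname{int}K\mid Ax-b=\gamma r^0\},\qquad r^0=Ax^0-b\neq0,$$
until $\gamma\le\epsilon$. A feasibility step decreases $\gamma$, and a centering routine moves the iterate toward the analytic center of its slice. Put
$$L=\log\frac1\epsilon,\qquad \Delta=f(x^0)-\inf\{f(x)\mid x\in\cup_{\gamma\in[0,1]}S_\gamma\}.$$
Their Theorem 5.3 bounds the total number of steps by $\mathcal O(\Delta(1+\delta)L+\vartheta(1+\delta)^2L^2)$. It assumes that $S_1$ is bounded and that a certain local norm is at most some $\delta<\infty$ (their Assumption 5.1). They ask for a clearer justification of finite termination.

We study the best that can be done with these two operations. Let $N$ count feasibility steps and $M$ count centering calls, and suppose $L\ge1$. We prove the following.

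**(a)** For every $n\ge4$ there is a strictly feasible instance over $\mathcal D^n$, with barrier (2), $S_1$ bounded and $\Delta=0$, on which
$$N\ \ge\ \max\left\{\frac{n^2L^2}{500(M+L)},\ \frac{nL}{32}\right\}.$$
This holds for all step sizes in $(0,1]$ and all timings of the calls, even if the calls return exact centers (Theorem 3.3).

**(b)** For every barrier, every feasible instance with $S_1$ bounded and $\Delta=0$, and every $M\ge0$, suitable step sizes and at most $M$ calls achieve
$$N=\mathcal O\left(\frac{\vartheta L^2}{M+L}+\sqrt\vartheta\,L\right).$$
No bound $\delta$ is assumed (Theorem 4.3).

**(c)** Let the algorithm of [6] use the step size $\psi(t)$, where $t$ is the local norm mentioned above. Suppose that $(1+t)\psi(t)$ is bounded by a constant less than one and that $(1+t)^2\psi(t)$ is nondecreasing. Then the algorithm terminates on all feasible instances with $S_1$ bounded if and only if
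$$\int_1^\infty\frac{dt}{t^3\psi(t)}=\infty$$
(Theorem 5.2). The rule of [6], $\psi(t)=(1-\tau)/(1+t)$, fails this test.

By (a) and (b), $\mathcal O(L)$ centering calls are no better in the worst case than none, up to a constant factor. Beyond that, $N$ is inversely proportional to $M$ until both are of order $nL$.

The two endpoints of this trade-off have familiar counterparts. Frequent centering gives the $\mathcal O(\sqrt\vartheta L)$ bound of path following [10]. For linear optimization, Roos developed a primal-dual method with feasibility and centering steps [11] and later removed the centering steps [12]. Both versions have bounds linear in the number of variables. Gu and Roos [5] refuted a conjecture that would have reduced the first bound to a square root.

Known lower bounds concern long-step primal-dual methods [13], short primal-dual steps [9], and polygonal paths near a central path [1, 2, 4, 17]. They bound a single iteration count. We know of no earlier result that determines the dependence of $N$ on $M$.

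Our instance combines two known ideas.

- Many inequalities can press a central path against the boundary, as in Deza, Nematollahi and Terlaky [4]. Here the nonnegativity constraints of $\mathcal D^n$ do so.
- Straight steps along a curved boundary use up the distance to it. Vanderbei [14] used this to make affine scaling fail. See also [7] for semidefinite optimization and [15] for a failure caused by nonlinear equations.

The direction of the feasibility step is that of the infeasible start Newton method [3, Section 10.3]. Pairing the iterate with a fixed solution, as we do below, is a standard device for infeasible methods [16, Chapter 6].

Section 2 collects preliminaries and defines the class of methods. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats finite termination, and Section 6 lists open questions.

## 2 Basic properties of the barrier and of the feasibility step

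We write $g$ and $H\succ0$ for the gradient and Hessian of $f$. Let $\langle u,v\rangle_x=\langle u,H(x)v\rangle$, with norm $\|\cdot\|_x$ and dual norm $\|\cdot\|_x^*$, and let
$$D(y,x)=f(y)-f(x)-\langle g(x),y-x\rangle .$$

**Proposition 2.1** (Sections 4.1 and 4.2 of [8]; Sections 2.2 and 2.3 of [10]). *Let $x\in\operatorname{int}K$ and $R=\|y-x\|_x$.*

*(i) If $y\in\operatorname{int}K$, then $\|y-x\|_{x+t(y-x)}\ge R/(1+tR)$ for $t\in[0,1]$. By integration,*
$$\langle g(y)-g(x),y-x\rangle\ge\frac{R^2}{1+R},\qquad R\le2D(y,x)+1,\qquad\log(1+R)\le D(x,y)+1.$$

*(ii) If $R<1$, then $y\in\operatorname{int}K$, $\|y-x\|_y\le R/(1-R)$, and*
$$D(y,x)\le\frac{R^2}{2(1-R)},\qquad\|g(y)-g(x)-H(x)(y-x)\|_x^*\le\frac{R^2}{1-R}.$$

*(iii) If $y\in K$, then $\langle g(x),y-x\rangle\le\vartheta$. Moreover $\vartheta\ge1$.*

**Assumption 2.2.** *The set $S_1$ is bounded, and there is $x^*\in K$ with $Ax^*=b$.*

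Under this assumption, $\cup_{\gamma\in[0,1]}S_\gamma$ is bounded and convex [6, Lemma 3.2]. For $\gamma\in(0,1]$, the slice $S_\gamma$ contains $x^*+\gamma(x^0-x^*)$. It therefore has an analytic center $z(\gamma)$, the minimizer of $f$ on $S_\gamma$, and $g(z(\gamma))\in\operatorname{range}A^*$.

For $x\in S_\gamma$ let $r=\gamma r^0$. The directions of [6] are
$$\bar n(x)=\mathop{\rm argmin}_{Ah=0}\left\{\langle g(x),h\rangle+\tfrac12\|h\|_x^2\right\},\qquad d^r(x)=\mathop{\rm argmin}_{Ah=-r}\|h\|_x,\qquad \bar n^r(x)=\bar n(x)+d^r(x).$$
They satisfy $H(x)\bar n^r(x)+g(x)\in\operatorname{range}A^*$ and
$$\langle g(x),h\rangle=-\langle\bar n(x),h\rangle_x,\qquad\langle d^r(x),h\rangle_x=0\qquad(h\in\ker A).\tag{3}$$
We abbreviate $\delta(x)=\|d^r(x)\|_x$ and $\lambda(x)=\|\bar n^r(x)\|_x$.

**Definition 2.3.** A *Phase I scheme* starts at $x^0$ and applies the following operations in any order until $\gamma\le\epsilon$.

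- *Feasibility step.* Replace $x$ by $x^+=x+\alpha\bar n^r(x)$, for any $\alpha\in(0,1]$ with $x^+\in\operatorname{int}K$. This replaces $\gamma$ by $(1-\alpha)\gamma$.
- *Centering call.* Replace $x$ by any point $y$ of the same slice with $\|\bar n(y)\|_y\le1$.

The choices may use complete knowledge of the instance. A call counts once, however many Newton steps it contains.

The algorithm of [6] calls centering exactly when $\|\bar n(x)\|_x>1$. Otherwise it takes a feasibility step with $\alpha=(1-\tau)/(1+\delta(x))$, for a fixed $\tau\in(0,1)$. Its stopping test also requires $\|\bar n(x)\|_x\le1$, which costs at most one further call.

**Lemma 2.4.** *For $x\in\operatorname{int}K$ and $x^*\in K$,*
$$\|x-x^*\|_x\le\langle g(x),x-x^*\rangle+2\vartheta+2.$$

*Proof.* Let $R=\|x-x^*\|_x$ and $y=(x+x^*)/2$. Since $y-x=x^*-y$, Proposition 2.1(i) and (iii) give
$$\frac R2-1\le\langle g(y)-g(x),y-x\rangle\le\vartheta+\frac12\langle g(x),x-x^*\rangle.\qquad\square$$

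**Lemma 2.5** (One feasibility step). *Let $A\tilde x=b$, where $\tilde x$ need not lie in $K$, and put $V(x)=\langle g(x),x-\tilde x\rangle$. If $\rho=\alpha\lambda(x)<1$, then $x^+\in\operatorname{int}K$, and there is a vector $E$ with $\|E\|_x^*\le\rho^2/(1-\rho)$ such that*
$$g(x^+)-(1-\alpha)g(x)-E\in\operatorname{range}A^*,\tag{4}$$
$$V(x^+)=(1-\alpha)V(x)-\alpha(1-\alpha)\lambda(x)^2+\langle E,x^+-\tilde x\rangle.\tag{5}$$
*The same holds with $g-g_0$ in place of $g$, for any fixed $g_0\in\operatorname{range}A^*$.*

*Proof.* Write $p=\bar n^r(x)$, $g=g(x)$, $H=H(x)$ and $E=g(x^+)-g-\alpha Hp$. Proposition 2.1(ii) bounds $E$, and (4) follows from $Hp+g\in\operatorname{range}A^*$.

Since $p+x-\tilde x\in\ker A$, we have $\langle Hp+g,p+x-\tilde x\rangle=0$, that is,
$$\langle g,p\rangle+\langle Hp,x-\tilde x\rangle=-V(x)-\lambda(x)^2.$$
Expanding $V(x^+)=\langle g+\alpha Hp+E,\,x-\tilde x+\alpha p\rangle$ gives (5). Subtracting $g_0$ changes none of these steps. $\square$

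## 3 A lower bound over the DNN cone

Let $n\ge4$, $m_1=\lceil n/2\rceil$ and $m_2=\lfloor n/2\rfloor$. Let $q_i\in\mathbb R^{m_i}$ be the unit vector with equal positive entries, and put
$$C_i=\frac{I+q_iq_i^T}2,\qquad X(u,v)=\begin{pmatrix}C_1&u\,q_1q_2^T\\u\,q_2q_1^T&v\,C_2\end{pmatrix}.$$
On the span of $(q_1,0)$ and $(0,q_2)$ this matrix acts as $\begin{pmatrix}1&u\\u&v\end{pmatrix}$. Its other eigenvalues are $1/2$ and $v/2$, with multiplicities $m_1-1$ and $m_2-1$. Hence $X(u,v)\in\operatorname{int}\mathcal D^n$ exactly when $u>0$ and $v>u^2$. In that case (2) equals, up to a constant,
$$f(u,v)=-\log(v-u^2)-w\log u-w'\log v,\qquad w=2m_1m_2,\quad w'=m_2^2+m_2-1.\tag{6}$$
Note that $w\ge8$, $w\ge15n^2/32$ and $0<w'\le w$.

For $\beta\ge0$, the instance $\mathcal P(n,\beta)$ has the following linear constraints: the diagonal blocks are $C_1$ and $\beta C_2$, and the entries of the off-diagonal block are all equal. It is feasible, and strictly feasible if $\beta>0$. From any interior starting point $X(u,1+\beta)$, the slices are
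$$S_\gamma=\{X(u,\beta+\gamma)\mid0<u<\sqrt{\beta+\gamma}\}.$$
All iterates and directions therefore lie in the $(u,v)$-plane and can be computed from (6).

We measure the distance to the curved boundary by
$$s=1-\frac{u^2}{v}\in(0,1).$$
The center of each slice has $s=2/(w+2)$. There $f=-(1+w/2+w')\log v+\text{const}$, which decreases in $v$. Unless stated otherwise, we start at the center of $S_1$, so that $\Delta=0$.

**Lemma 3.1** (Exact form of the step). *Put*
$$\sigma=\frac s{1-s},\qquad Z=4+2\sigma+w\sigma^2,\qquad\nu=\frac{2-w\sigma}Z,\qquad\theta=\frac\gamma v.$$
*Then*
$$\|\bar n\|_x^2=\frac{(2-w\sigma)^2}Z,\qquad\delta(x)^2=\theta^2\left(w'+\frac{1-\nu}s\right).\tag{7}$$
*A feasibility step of size $\alpha$ gives $v^+=(1-a)v$, where $a=\alpha\theta<1$, and*
$$s^+=s+s\nu(2\alpha+a)-(1-s)\frac{\big(a-\sigma\nu(2\alpha+a)\big)^2}{4(1-a)}.\tag{8}$$

*Proof.* We have $v-u^2=\sigma u^2$ and $v=(1+\sigma)u^2$. Differentiating (6) gives
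$$f_u=\frac{2-w\sigma}{\sigma u},\quad f_{uu}=\frac Z{\sigma^2u^2},\quad f_{uv}=-\frac2{\sigma^2u^3},\quad f_{vv}=\frac1{\sigma^2u^4}+\frac{w'}{v^2}.$$
Using $4(1+\sigma)/Z=1+\sigma\nu$, we obtain
$$\bar n=\Big(-\frac{f_u}{f_{uu}},0\Big)=(-\sigma\nu u,0),\qquad d^r=-\gamma\Big(-\frac{f_{uv}}{f_{uu}},1\Big)=-\theta\Big(\frac{1+\sigma\nu}2u,\ v\Big).$$
Their squared norms are $f_u^2/f_{uu}$ and $\gamma^2(f_{vv}-f_{uv}^2/f_{uu})$. Together with $1-\nu=(1+\sigma)(2+w\sigma)/Z$, this gives (7).

The new point has $u^+=(1-h)u$, where $2h=a+\sigma\nu(2\alpha+a)$. Therefore
$$1-s^+=(1-s)\frac{(1-h)^2}{1-a}=(1-s)\left(1-(2h-a)+\frac{(a-h)^2}{1-a}\right).$$
Since $(1-s)\sigma=s$, this is (8). $\square$

**Lemma 3.2.** *Let $\bar s=\dfrac{4w+2}{(w+1)(w+2)}$, so that $\bar s\le4/w\le1/2$.*

*(i) We have $\|\bar n\|_x\le1$ if and only if $s\le\bar s$.*

*(ii) If $s\le\bar s$, then $s^+\le\bar s$ after any feasibility step.*

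*(iii) If $s\le\bar s$ and $\theta\ge1/2$, then*
$$s^+\le s+\min\left\{\frac{5a}{4w},\frac{3\alpha s}2\right\}-\frac{a^2}{12(1-a)}.$$

*Proof.* (i): By (7), the inequality is equivalent to $(w^2-w)\sigma\le4w+2$, which is $s\le\bar s$.

For the other parts, note that $\nu\le1/2$. If $\nu\ge0$, then $s\nu\le\sigma\nu\le\sigma(2-w\sigma)/4\le1/(4w)$. The bounds $s\nu\le 1/(4w)$ and $\sigma\nu\le1/(4w)$ are trivial if $\nu<0$.

(ii): If $\nu\le0$, then (8) gives $s^+\le s$. Otherwise $s<2/(w+2)$ and $s^+\le s+3/(4w)$. For $w\ge8$,
$$\frac3{4w}\le\frac{2w}{(w+1)(w+2)}=\bar s-\frac2{w+2}.$$

(iii): We have $2\alpha+a\le\min\{5a,3\alpha\}$, which bounds the second term of (8). Moreover,
$$a-\sigma\nu(2\alpha+a)\ge a\Big(1-\frac5{4w}\Big)\ge\frac{27}{32}a .$$
Finally, $1-s\ge1/2$ and $\frac18\left(\frac{27}{32}\right)^2>\frac1{12}$. $\square$

Thus a step loses slack quadratically in its length. It regains slack only at the rate $\mathcal O(1/w)$, and a centering call restores at most $4/w$. Adding up these changes gives the lower bound.

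**Theorem 3.3.** *Let $n\ge4$, $0<\epsilon\le1/e$ and $0\le\beta\le\epsilon$. Every Phase I scheme that reaches $\gamma\le\epsilon$ on $\mathcal P(n,\beta)$ with $N$ feasibility steps and $M$ centering calls satisfies*
$$N\ge\frac{n^2L^2}{500(M+L)}\qquad\text{and}\qquad N\ge\frac{nL}{32}.$$

*Proof.* By Lemma 3.2(i) and (ii), every iterate has $s\le\bar s$. Before each feasibility step we have $\gamma>\epsilon\ge\beta$, so $\theta\ge1/2$.

Let $t=\log(v/v^+)=-\log(1-a)$. Then $a\le t$ and $a^2/(1-a)=4\sinh^2(t/2)\ge t^2$. Lemma 3.2(iii) gives
$$s^+\le s+\frac{5t}{4w}-\frac{t^2}{12}.\tag{9}$$
Let $t_1,\dots,t_N$ be the values of $t$. Their sum $\Lambda$ satisfies
$$\Lambda\ge\log\frac{1+\beta}{\epsilon+\beta}\ge\log\frac{1+\epsilon}{2\epsilon}\ge\frac L2.$$

The calls divide the feasibility steps into $\ell\le\min\{M+1,N\}$ nonempty runs. Each run starts with $s\le4/w$ and ends with $s>0$. Summing (9) over all runs and applying the Cauchy–Schwarz inequality, we get
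$$\frac{\Lambda^2}N\le\sum_kt_k^2\le\frac{48\ell+15\Lambda}w.$$
Since $\Lambda^2/(48\ell+15\Lambda)$ increases with $\Lambda$,
$$N(192\ell+30L)\ge wL^2\ge\frac{15}{32}n^2L^2.\tag{10}$$

Using $\ell\le M+1$ and $L\ge1$, we have $192\ell+30L\le222(M+L)$, which proves the first bound. If $N<nL/32$, then $\ell\le N$ and $n\ge4$ make the left side of (10) smaller than $(\frac3{16}+\frac{15}{64})n^2L^2$. This contradicts (10). $\square$

**Remark 3.4.** By Lemma 3.2(ii), the test $\|\bar n(x)\|_x>1$ is never met on this instance. An algorithm that centers only when this test is met has $M=0$. It needs at least $n^2L/500$ feasibility steps, whatever its step sizes.

**Remark 3.5.** The proof does not use the value of $w'$. Replacing $X(u,v)$ by the direct sum of $\begin{pmatrix}1&u\\u&v\end{pmatrix}$ and $uI_w$ gives the first inequality of (10) for the positive semidefinite cone of any order $w+2\ge10$, with barrier $-\log\det$.

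## 4 Analysis of consecutive feasibility steps

We now match Theorem 3.3 for an arbitrary barrier. Assumption 2.2 is in force, $L\ge1$, and
$$\chi=\max\{0,\langle g(x^0),x^0-x^*\rangle\}.$$
We begin with the case in which no calls are made.

**Lemma 4.1.** *Feasibility steps with $\alpha=1/(2+\lambda+\lambda^2)$, where $\lambda=\lambda(x)$, reach $\gamma\le\epsilon$ after $\mathcal O(\chi+\vartheta L)$ steps.*

*Proof.* Apply Lemma 2.5 with $\tilde x=x^*$. We have $\alpha\le1/2$ and $\alpha\lambda^2\le1-\alpha\lambda$, so $\rho<1$ and $\|E\|_x^*\le\alpha$. By Lemma 2.4, $\|x^+-x^*\|_x\le V(x)+2\vartheta+3$. Hence (5) gives
$$V(x^+)\le V(x)-\tfrac12\alpha\lambda^2+(2\vartheta+3)\alpha.$$
Consider any $N$ initial steps, each taken from a point with $\gamma>\epsilon$. They satisfy $\sum\alpha\le L+1/2$. Since $V\ge-\vartheta$, summation gives $\sum\alpha\lambda^2=\mathcal O(\chi+\vartheta L)$. The claim follows from
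$$N=\sum\alpha(2+\lambda+\lambda^2)\le\sum\alpha(3+2\lambda^2).\qquad\square$$

For intermediate values of $M$, many steps must be taken between two calls. Their errors may be magnified as the local norm changes, so we do not try to keep $\|\bar n\|_x$ small. Instead we measure all errors on one fixed sublevel set.

**Lemma 4.2** (One round). *Let $\gamma_0\in(0,1]$ and $T\in(0,1/4]$, and put*
$$z=z(\gamma_0),\qquad z'=z((1-2T)\gamma_0),\qquad B=\max\{1,D(z',z)\}.$$
*Let $x_0\in S_{\gamma_0}$ satisfy $\|\bar n(x_0)\|_{x_0}\le1/40$, and let $k\ge3200B$ be an integer. Then $k$ feasibility steps of size $\alpha=1-(1-T)^{1/k}$ stay in $\operatorname{int}K$. They end at a point $x_k\in S_{(1-T)\gamma_0}$ with*
$$f(x_k)-f(z((1-T)\gamma_0))\le3B/2.$$

*Proof.* By rescaling $r^0$, we may assume $\gamma_0=1$. Let $F=D(\cdot,z)\ge0$ and $G=\nabla F=g-g(z)$. Define
$$Q=\{y\in\cup_{\gamma\in[1-2T,1]}S_\gamma\mid F(y)\le4B\},\qquad\tilde x=z+\frac{z'-z}{2T}.$$
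Then $A\tilde x=b$. For $y\in S_\gamma$ with $\gamma\in[1-2T,1]$, put $\theta_y=(1-\gamma)/(2T)$ and $\hat y=z+\theta_y(z'-z)$. This point lies in $S_\gamma\cap Q$, because $F(\hat y)\le\theta_yB$.

We track the two quantities
$$\omega(x)=\sup\{\langle G(x),y-y'\rangle\mid y,y'\in Q,\ Ay=Ay'\},\qquad V(x)=\langle G(x),x-\tilde x\rangle.$$
Call $x\in S_\gamma$ *good* if $\gamma\in[1-T,1]$, $\omega(x)\le B$ and $TV(x)\le B$.

*Step 1: every good point $x$ satisfies*
$$F(x)\le\tfrac32B,\qquad \frac{TV(x)}\gamma\ge-3B,\qquad\|y-x\|_x\le21B\quad(y\in Q),\tag{11}$$
$$\|x-\tilde x\|_x\le21B\Big(\frac1T-1\Big),\qquad\lambda(x)\le\frac{21B}T.\tag{12}$$

Note that $\theta_x\le1/2$ and $\gamma\ge3/4$. Let $y$ be the point of $[\hat x,x]\cap Q$ nearest to $x$. By convexity,
$$F(y)-F(\hat x)\le\langle G(y),y-\hat x\rangle\le\langle G(x),y-\hat x\rangle\le B.$$
Thus $F(y)\le3B/2<4B$, which forces $y=x$. This proves the first bound, and it shows that $|\langle G(x),x-\hat x\rangle|\le B$.

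Let $c=\langle G(x),z'-z\rangle$. Then
$$(1-\theta_x)c=\langle G(x),z'-x\rangle+\langle G(x),x-\hat x\rangle\le F(z')+B\le2B,$$
so $c\le4B$. Since $\hat x-\tilde x=-\frac\gamma{2T}(z'-z)$,
$$TV(x)=T\langle G(x),x-\hat x\rangle-\frac{\gamma c}2.$$
With $c\le4B$, this identity gives the second bound of (11). With $TV(x)\le B$, it gives $c\ge-10B/3$. Hence, for $y\in Q$,
$$\langle G(x),x-y\rangle=\langle G(x),x-\hat x\rangle+(\theta_x-\theta_y)c+\langle G(x),\hat y-y\rangle\le6B.$$
Therefore $D(y,x)=F(y)-F(x)+\langle G(x),x-y\rangle\le10B$. Proposition 2.1(i) gives the third bound.

The first bound of (12) follows from
$$x-\tilde x=\frac1{2T}(x-z')-\Big(\frac1{2T}-1\Big)(x-z).$$
It also bounds $\delta(x)$, by the minimality of $d^r(x)$. If $\bar n(x)\ne0$, let $h=\bar n(x)/(2\|\bar n(x)\|_x)$. By (3), $\langle G(x),h\rangle=-\|\bar n(x)\|_x/2$. By Proposition 2.1(ii), $F(x+h)\le F(x)+1/4$, so $x+h\in Q$. Now $\omega(x)\le B$ gives $\|\bar n(x)\|_x\le2B$, and (12) follows.

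*Step 2: $x_0$ is good, and $\omega(x_0)\le B/2$.*

Let $R=\|x_0-z\|_{x_0}$. Proposition 2.1(i) and (3) give $R^2/(1+R)\le R/40$, so $R\le1/39$. Proposition 2.1(ii) then gives $\|x_0-z\|_z\le1/38$ and $\|G(x_0)\|_z^*\le1/37$. Every $y\in Q$ has $\|y-z\|_z\le2F(y)+1\le9B$. Consequently,
$$\omega(x_0)\le\frac{18B}{37},\qquad TV(x_0)\le\frac1{37}\Big(\frac T{38}+\frac{9B}2\Big)\le B.$$

*Step 3: all iterates are good.*

Put $\xi=\alpha B/T$. Since $\alpha\le2T/k$, we have $\alpha\le\xi\le1/1600$. At a good point, (12) gives $\rho=\alpha\lambda(x)\le21\xi\le1/2$. Lemma 2.5 therefore applies to $G$, with $\|E\|_x^*\le2\rho^2$. By (4) and (11),
$$\omega(x^+)\le\omega(x)+84B\rho^2.\tag{13}$$
By (12), $\|x^+-\tilde x\|_x\le21B/T$. Since $T\alpha\lambda(x)^2=B\rho^2/\xi$, identity (5) gives
$$TV(x^+)\le(1-\alpha)TV(x)-\frac{B\rho^2}\xi(1-\alpha-42\xi).$$
Dividing by $\gamma^+=(1-\alpha)\gamma\le1$, we obtain
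$$\frac{TV(x^+)}{\gamma^+}\le\frac{TV(x)}\gamma-\frac{B\rho^2}{2\xi}.\tag{14}$$

Suppose that $x_0,\dots,x_j$ are good and $j<k$. Summing (14) and using (11) at $x_j$ gives $\sum_{i<j}\rho_i^2\le8\xi$. Also $\rho_j^2\le441\xi^2\le\xi$. Hence (13) gives
$$\omega(x_{j+1})\le B/2+756\,\xi B\le B,$$
and (14) gives $TV(x_{j+1})\le B$. So $x_{j+1}$ is good.

Finally, $f-F$ is constant on each slice and $F\ge0$. The last assertion therefore follows from $F(x_k)\le3B/2$. $\square$

**Theorem 4.3.** *Suppose that Assumption 2.2 holds, $x^0=z(1)$ and $\epsilon\le1/e$. Put $\bar\vartheta=\vartheta+\chi/L$. For every integer $M\ge0$ there is a Phase I scheme with at most $M$ centering calls and*
$$N=\mathcal O\left(\frac{\bar\vartheta L^2}{M+L}+\sqrt{\bar\vartheta}\,L\right)$$
*feasibility steps, where the constant is absolute. The calls can be carried out by damped Newton steps whose total number obeys the same bound. If $\Delta=0$, then $x^0=z(1)$ holds automatically and $\bar\vartheta=\vartheta$.*

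*Proof.* If $M+1<4L$, use Lemma 4.1. Otherwise let
$$J=\min\{M+1,\lceil4\sqrt{\bar\vartheta}L\rceil\}\ge4L,\qquad T=1-\epsilon^{1/J}\le\frac LJ\le\frac14,\qquad\gamma_j=(1-T)^j.$$
For $j=0,\dots,J-1$, move from $S_{\gamma_j}$ to $S_{\gamma_{j+1}}$ by Lemma 4.2, using $\lceil3200B_j\rceil$ steps, where $B_j$ is the value of $B$ in that round. Between rounds, center until $\|\bar n\|_x\le1/40$. This takes $J-1\le M$ calls.

While $\|\bar n\|_x>1/40$, a damped Newton step lowers $f$ by an absolute constant [8, Section 4.1.5]. The call after round $j$ therefore takes $\mathcal O(B_j)$ such steps. It remains to bound $\sum B_j$.

Let $\mu(\gamma)=\langle g(z(\gamma)),x^0-x^*\rangle$. Because $g(z(\gamma))\in\operatorname{range}A^*$,
$$0\le D(z(\gamma'),z(\gamma))\le\langle g(z(\gamma))-g(z(\gamma')),z(\gamma)-z(\gamma')\rangle=(\gamma-\gamma')(\mu(\gamma)-\mu(\gamma')).$$
In particular, $\mu$ is nondecreasing. Write $\mu_j=\mu(\gamma_j)$. Since $1-2T\ge(1-T)^3$,
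$$B_j\le1+2T\gamma_j(\mu_j-\mu_{j+3}).$$

The numbers $V_j=\gamma_j\mu_j=\langle g(z(\gamma_j)),z(\gamma_j)-x^*\rangle$ satisfy $V_j\ge-\vartheta$ and $V_0\le\chi$. Hence
$$\gamma_i(\mu_i-\mu_{i+1})=V_i-\frac{V_{i+1}}{1-T}\le V_i-V_{i+1}+\frac43\vartheta T.$$
Using $\gamma_{i-1}\le\frac43\gamma_i$ and $T(J+2)\le3L/2$, we get
$$\sum_{j=0}^{J-1}\gamma_j(\mu_j-\mu_{j+3})\le5\sum_{i=0}^{J+1}\gamma_i(\mu_i-\mu_{i+1})\le5(\chi+\vartheta+2\vartheta L)\le15\bar\vartheta L.$$
Thus $\sum B_j\le J+30\bar\vartheta L^2/J$. The choice of $J$ and the inequality $M+L\le\frac54(M+1)$ give the stated bound.

If $\Delta=0$, then $x^0$ minimizes $f$ on $S_1$ and on the segment $(x^*,x^0]$. Hence $x^0=z(1)$ and $\chi=0$. $\square$

The numbers $B_j$ need not be known in advance. One can try $k=1,2,4,\dots$ in each round and discard any trial that leaves $\operatorname{int}K$. This changes the bound on the number of feasibility steps only by a constant factor.

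Theorems 3.3 and 4.3 together determine the trade-off.

**Corollary 4.4.** *Let $n\ge4$, $\epsilon\le1/e$ and $M\ge0$. Consider all instances over $\mathcal D^n$ with barrier (2) that satisfy Assumption 2.2 and $\Delta=0$. The worst-case number of feasibility steps of the best Phase I scheme with at most $M$ centering calls is*
$$\Theta\left(\frac{n^2L^2}{M+L}+nL\right).$$

## 5 Finite termination and the step size rule

We return to the algorithm of [6] and replace its step size by $\alpha=\psi(\delta(x))$. We assume that $\psi:[0,\infty)\to(0,1)$ satisfies, for some $\tau\in(0,1)$,
$$(1+t)\psi(t)\le1-\tau,\qquad\kappa(t):=(1+t)^2\psi(t)\ \text{ is nondecreasing}.\tag{15}$$
Feasibility steps are taken only when $\|\bar n(x)\|_x\le1$, so the first condition keeps them in $\operatorname{int}K$. The centering routine may be any routine that does not increase $f$.

The following lemma sharpens Theorem 4.6 of [6] for feasible problems: the term in $\vartheta$ acquires a factor $\alpha$.

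**Lemma 5.1.** *Suppose that Assumption 2.2 holds, $\|\bar n(x)\|_x\le1$ and $\alpha=\psi(\delta(x))$. Then*
$$f(x^+)\le f(x)+\alpha\left(2\vartheta+2+\frac{\kappa(\delta(x))}{2\tau}\right).$$

*Proof.* The vector $h=x-x^*+d^r(x)$ lies in $\ker A$. By (3), $\|h\|_x\le\|x-x^*\|_x$ and $\langle g(x),h\rangle\le\|h\|_x$. Lemma 2.4 now gives
$$\langle g(x),d^r(x)\rangle=\langle g(x),h\rangle-\langle g(x),x-x^*\rangle\le2\vartheta+2.$$
Also $\langle g(x),\bar n(x)\rangle\le0$. Finally, $\alpha\lambda(x)\le\alpha(1+\delta(x))\le1-\tau$, so Proposition 2.1(ii) gives $D(x^+,x)\le\alpha\kappa(\delta(x))/(2\tau)$. $\square$

**Theorem 5.2.** *Let $\psi$ satisfy (15), and put $\mathcal I=\int_1^\infty dt/(t^3\psi(t))$.*

*(i) If $\mathcal I=\infty$, the algorithm terminates for every barrier, every instance satisfying Assumption 2.2 and every $\epsilon\in(0,1)$.*

*(ii) If $\mathcal I<\infty$, there is $s_\psi>0$ with the following property. Let $n\ge4$ and $\beta,\epsilon\in(0,1/2]$. Start the algorithm on the strictly feasible instance $\mathcal P(n,\beta)$ at a point of $S_1$ with $s_0\le\min\{s_\psi,2/(w+2)\}$. Then it never centers and never terminates, and its iterates converge to a boundary point with $\gamma\ge1/2$. For all sufficiently large $n$, the analytic center of $S_1$ is such a starting point.*

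*Proof.* The integrals $\mathcal I$ and $\int_1^\infty dt/(t\kappa(t))$ converge or diverge together.

(i): Suppose that the algorithm does not terminate. It then takes infinitely many feasibility steps, from points $x_k$ with $\gamma_k>\epsilon$, and $\sum\alpha_k\le L$.

Fix $\bar x\in S_{\epsilon/2}$. For $x\in S_\gamma$ with $\gamma\in(\epsilon,1]$, the minimality of $d^r(x)$ gives
$$\delta(x)\le\frac\gamma{\gamma-\epsilon/2}\|x-\bar x\|_x\le2\|x-\bar x\|_x.$$
The union of the slices is bounded, so $D(x,\bar x)-f(x)$ is bounded on it. By the last inequality of Proposition 2.1(i), there is a constant $c_0$ with
$$\delta(x)\le e^{f(x)+c_0}.$$
By Lemma 5.1 and $\kappa\ge\kappa(0)>0$, there is a constant $c_1$ with
$$f(x_{k+1})\le f(x_k)+c_1\alpha_k\kappa(\delta(x_k)).$$

Define $\Gamma_0=f(x_0)+c_0$ and $\Gamma_{k+1}=\Gamma_k+c_1\alpha_k\kappa(e^{\Gamma_k})$. By induction, $f(x_k)+c_0\le\Gamma_k$. Since $\kappa$ is nondecreasing,
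$$\int_{\Gamma_0}^{\Gamma_k}\frac{dy}{\kappa(e^y)}\le c_1\sum_{j<k}\alpha_j\le c_1L.$$
The integral over $[\Gamma_0,\infty)$ diverges, so $\Gamma_k$ is bounded, and hence so is $\delta(x_k)$. But then $\alpha_k\ge\kappa(0)/(1+\delta(x_k))^2$ is bounded away from zero, a contradiction.

(ii): Put $t_0=(8s_0)^{-1/2}$ and
$$\eta=3072\sum_{j\ge0}\frac1{\kappa(2^jt_0)}\le\frac{3072}{\log2}\int_{t_0/2}^\infty\frac{dt}{t\kappa(t)}.$$
Choose $s_\psi$ so that $\eta\le1/2$ whenever $s_0\le s_\psi$. In particular, $\kappa(t_0)\ge6144$. By Lemma 3.2(i) and (ii), centering is never called.

Consider a step with $s\le s_0$ and $\gamma\ge1/2$. Then $\theta\ge1/2$ and $0\le\nu\le1/2$. By (7) and $w'\le w\le2/s$,
$$\frac1{8s}\le\delta(x)^2\le\frac3s.\tag{16}$$
Write $\kappa=\kappa(\delta(x))\ge\kappa(t_0)$. Since $(1+\delta(x))^2\le8/s$, we have $\alpha\ge s\kappa/8$. Lemma 3.2(iii) and $a\ge\alpha/2$ give
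$$s-s^+\ge\frac{\alpha^2}{48}-\frac{3\alpha s}2\ge\frac{\alpha s\kappa}{768}.\tag{17}$$
So $s$ decreases as long as $\gamma\ge1/2$.

Group these steps by the integer $j\ge0$ for which $4^{-j-1}s_0<s\le4^{-j}s_0$. Within group $j$, the decrements $s-s^+$ sum to at most $4^{-j}s_0$, so $\sum(s-s^+)/s\le4$. By (16), we also have $\kappa\ge\kappa(2^jt_0)$ there. It follows from (17) that the step sizes in group $j$ sum to at most $3072/\kappa(2^jt_0)$.

Every finite sum of step sizes is therefore less than $\eta$. Since $\gamma\ge1-\sum\alpha$, induction gives $\gamma>1-\eta\ge1/2$ at all iterates, and the algorithm never stops.

Finally, $\alpha_k\to0$ implies $\delta(x_k)\to\infty$, and then $s\to0$ by (16). Since $v$ is decreasing, the iterates converge to a boundary point. The analytic center has $s_0=2/(w+2)$, which is at most $s_\psi$ for large $n$. $\square$

For example, the rule $\psi(t)=(1-\tau)\log(e+t)/(1+t)^2$ terminates on all instances satisfying Assumption 2.2. The rule $\psi(t)=(1-\tau)\log^2(e+t)/(1+t)^2$ does not.

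For the original rule, $\kappa(t)=(1-\tau)(1+t)$, so $\eta=\mathcal O(\sqrt{s_0}/(1-\tau))$. At the analytic center $s_0\le4/n^2$, and we obtain the following.

**Corollary 5.3.** *There is an absolute constant $C$ with the following property. Let $\tau\in(0,1)$, $n\ge2C/(1-\tau)$ and $\epsilon\le1/2$. Run the algorithm of [6] on the strictly feasible instance $\mathcal P(n,1/2)$ from the analytic center of $S_1$. It does not terminate, and every iterate satisfies*
$$\gamma\ge1-\frac C{(1-\tau)n}.$$
*In particular, Assumption 5.1 of [6] cannot be replaced by strict feasibility, even when $\Delta=0$.*

## 6 Concluding remarks

We have determined, up to constants, the worst-case trade-off between feasibility steps and centering calls for feasible DNN instances with $\Delta=0$. We have also characterized the step size rules in the class (15) that guarantee termination. We made no attempt to optimize the constants.

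Three questions remain. First, $M$ counts calls. Theorem 4.3 bounds the Newton steps inside the calls by the same order as its bound on $N$, and we do not know the trade-off when $M$ counts those Newton steps individually. Second, the upper bound for $\Delta>0$ involves $\chi$, and we have not proved that this dependence is optimal. Third, the lower bound concerns the direction $\bar n^r$ and the standard logarithmic barriers, and it relies on a curved boundary. We do not know whether the same trade-off is necessary over the nonnegative orthant.
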